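# One-Point Gradient-Free Methods for Saddle-Point Problems with Subcubic Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lipschitz convex-concave saddle-point problems in dimension $n$, where each query returns one function value with fresh noise. Beznosikov, Novitskii and Gasnikov reach duality gap $\varepsilon$ with $\mathcal O(n^2\varepsilon^{-4})$ queries in the Euclidean setup. Self-play of the best bandit algorithms needs $\tilde{\mathcal O}(n^3\varepsilon^{-2})$ queries, and the regret bound behind this rate is optimal up to logarithms. We prove that $\tilde{\mathcal O}(n^{2.964}\varepsilon^{-2})$ queries suffice, on arbitrary compact convex sets and for noise of bounded variance. More generally, a dimension exponent $\zeta$ for noisy convex minimization yields the exponent $3-(3-\zeta)/8$ for saddle-point problems.

## 1 Introduction

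We study the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\varphi(x,y)\tag{1}$$
for a non-smooth convex-concave function $\varphi$ that is available only through noisy values. The noise cannot be repeated at a second point, which is called one-point feedback. The quality of a pair $z=(x,y)$ is its duality gap
$$\varepsilon_{sad}(z)=\max_{y'\in\mathcal Y}\varphi(x,y')-\min_{x'\in\mathcal X}\varphi(x',y).$$
We ask how many values are needed to make the gap at most $\varepsilon$.

### 1.1 Related works

**Saddle-point problems.** Theorem 1 of Beznosikov, Novitskii and Gasnikov [3] gives $\tilde{\mathcal O}(n^{1+2/q}\varepsilon^{-4})$ queries, with $q=2$ in the Euclidean setup. Bakhtiari et al. [2] obtain regret $\tilde{\mathcal O}(n^{3/2}\sqrt N)$ in adversarial bandit convex optimization with sub-Gaussian noise. Two copies of their method playing against each other solve (1) with $\tilde{\mathcal O}(n^3\varepsilon^{-2})$ queries. This is the best high-accuracy bound for (1) that we know of in the literature. The regret rate is optimal up to logarithms (see [12, Section 2.3]), so a better worst-case regret bound cannot improve it.

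**Minimization problems.** Online Newton methods give the same cubic rate [6,10]. Recent work goes below it by learning the geometry at a coarse accuracy and using it at a fine one. In particular, Obozov, Dvinskikh and Gasnikov [12] reach the exponent $2+1/\sqrt2$ on every convex body. Rajaraman and Han [14] show that no exponent below $5/2$ is possible, and this lower bound also applies to (1).

**Tools.** The two-scale plan, with a coarse level set of small Gaussian width, is taken from [12] and the preprints cited there. Our coarse stage adapts the convex extension and the Newton step of [2,6,10] to a game. The fact that the movement of a Steiner point is paid for by a loss of mean width comes from convex body chasing [5,15]. We also use multilevel Monte Carlo [7], which was applied to minimizers in [1].

### 1.2 Our contribution

We show that (1) has subcubic complexity (Table 1).

The fine stage of [12] is an accelerated minimization method, and it does not apply to (1). We replace it by a cutting scheme. After the coarse stage, all relevant deviations of the players lie in an unknown set whose radius and Gaussian width are $\tilde{\mathcal O}(n)$. Gradient descent clears a ball of a $J$ times smaller radius at a $J^2$ times smaller cost. We prove that $\tilde{\mathcal O}(J)$ such balls suffice if they are centered at approximate Steiner points. Finding these centers requires only convex minimization, which is subcubic.

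| Problem | Complexity | Reference |
|---|---|---|
| Min, lower bound | $\tilde\Omega(\min\{n^{5/2}\varepsilon^{-2},\,n^2\varepsilon^{-4}\})$ | [14] |
| Min | $\tilde{\mathcal O}(n^{2.708}\varepsilon^{-2})$ | [12] |
| SP | $\tilde{\mathcal O}(n^{1+2/q}\varepsilon^{-4})$ | [3] |
| SP | $\tilde{\mathcal O}(n^{3}\varepsilon^{-2})$ | self-play of [2] |
| SP | $\tilde{\mathcal O}(n^{2.964}\varepsilon^{-2})$ | this paper |

*Table 1. One-point complexity of non-smooth minimization (Min) and saddle-point (SP) problems.*

Our exponent does not match the lower bound $5/2$. As in [12], we count only queries and make no claim about running time.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(a,r)$ for its closed balls, and $\|v\|_P^2=v^\top Pv$. The letter $W$ denotes a standard Gaussian vector. The Gaussian width of a set is $w(K)=\mathbb E\sup_{u\in K}\langle W,u\rangle$, and its gauge is $\|u\|_K=\inf\{t>0:u\in tK\}$. The symbols $C$, $c$ and $\lesssim$ refer to absolute constants. The notation $\tilde{\mathcal O}$ hides a fixed power of the logarithms of the dimension, the relative accuracy and the failure probability.

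### 2.2 Settings and assumptions

**Assumption 1.** The set $\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^n$ is convex and compact, with Euclidean diameter at most $\Omega$.

**Assumption 2.** The function $\varphi$ is convex-concave and $M$-Lipschitz on $\mathcal Z$ in the Euclidean norm.

**Assumption 3.** A query at $z\in\mathcal Z$ returns $\varphi(z)+\xi+\delta(z)$. The variables $\xi$ are i.i.d., each independent of its query and of the past, with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\sigma^2$. Also $|\delta|\le\Delta$.

This is the model of [3], except that we never query outside $\mathcal Z$. We put $G=\sigma+M\Omega$ and fix a saddle point $z^*$.

**Definition 1.** A number $\zeta\in[2,3]$ is a *minimization exponent* if the following holds. Let $f$ be a convex function on a known compact convex subset of $\mathbb R^n$. Suppose that a query at $u$ returns a fresh sample from a fixed kernel with mean $f(u)$ and second moment at most $1$. Then, for $0<\chi\le1$, some method finds a point with expected error at most $\chi$ within a deterministic budget of $\tilde{\mathcal O}(n^\zeta\chi^{-2})$ queries, uniformly over the set.

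Besides classical inequalities, we use two results.

**Fact 1** ([12, Theorem 1(a)]). The number $2+1/\sqrt2$ is a minimization exponent.

**Fact 2** (the $MM^*$ estimate [4]). Every convex body in $\mathbb R^n$ has an affine image $K$, with $0$ in its interior, such that $\mathbb E\|W\|_K=1$ and $w(K)\le Cn\log^C(2n)$.

## 3 Theoretical results

All proofs are in the Appendix. Until Theorem 1 we take $\delta\equiv0$. Fix a minimization exponent $\zeta$ and $0<\varepsilon\le G$, and put
$$\alpha=\frac{\varepsilon}{32G},\qquad L=C_0\log\frac{2n}{\alpha},\qquad J=n^{(3-\zeta)/4},\qquad h=J^{1/4}\alpha .$$
Here $\alpha$ is the fine accuracy and $h$ is the coarse one. The large absolute constant $C_0$ is chosen after all other constants.

### 3.1 A symmetric game

For $u,z\in\mathcal Z$ let
$$\ell(u,z)=\frac{\varphi(u_x,z_y)-\varphi(z_x,u_y)}{2G}.$$
This function is convex in $u$ and concave in $z$, and
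$$\ell(u,z)=-\ell(z,u),\quad|\ell|\le\tfrac12,\quad \ell(z^*,\cdot)\le0,\quad \varepsilon_{sad}(z)=-2G\min_{u\in\mathcal Z}\ell(u,z).\tag{2}$$
Moreover, $|\ell(u,z)-\ell(u',z)|\le t$ whenever $u-u'\in t(\mathcal Z-\mathcal Z)$. Two queries give $\ell(u,z)+\bar\xi$, where $\bar\xi$ is fresh centered noise with $\mathbb E\bar\xi^2\le1$.

We use only these properties, and they are affine invariant. So we pass to the affine hull of $\mathcal Z$ and put $\mathcal Z$ in the position of Fact 2. Let $w_0$ be its width in this position.

Define $\pi(u)=\max\{1,\|u\|_{\mathcal Z}\}$ and $\Pi u=u/\pi(u)\in\mathcal Z$. Extend $\ell$ to all $u\in\mathbb R^n$ by
$$\ell(u,z)=\pi(u)\,\ell(\Pi u,z)+2(\pi(u)-1).$$
Two queries then give a *reading* $Y=\ell(u,z)+\pi(u)\bar\xi$.

**Lemma 1.** *For $z\in\mathcal Z$, the function $\ell(\cdot,z)$ is convex and $9$-Lipschitz on $\mathbb R^n$, and*
$$\pi(u)-1\le\ell(u,z)-\ell(\Pi u,z)\le3(\pi(u)-1),\qquad|Y|\le\pi(u)(3+|\bar\xi|).\tag{3}$$
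*If $X$ is Gaussian with mean in $\mathcal Z$ and covariance at most $2I$, then $\mathbb P(\pi(X)>3+t)\le e^{-t^2/36}$ for $t\ge0$.*

**Lemma 2.** *Let a distribution $\nu$ on $\mathcal Z$, a convex function $q$ on $\mathbb R^n$ and a nonempty compact convex set $\mathcal C\subset\mathcal Z$ be known. Then $\mathbb E_{z\sim\nu}\ell(\cdot,z)+q$ can be minimized on $\mathcal C$ with expected error $\chi$ using $\tilde{\mathcal O}(n^\zeta\chi^{-2})$ queries.*

### 3.2 Coarse stage

Set
$$\rho=L^3(n+w_0),\quad D=L^2\rho,\quad T=\Big\lceil\frac{nL^3\rho^2}{h^2}\Big\rceil,\quad\eta=\frac{\rho^2}{100hT},\quad\lambda=\frac1{2L\rho},\quad B=\sqrt{\frac T{nL}} .$$
Thus $D=\tilde{\mathcal O}(n)$ and $T=\tilde{\mathcal O}(n^3/h^2)$.

> **Algorithm 1 (Newton self-play).** Start from $\mu_1=0$, $P_1=I$. For $t=1,\dots,T$:
> 1. Abort unless $\frac12I\preceq P_t\preceq2TI$.
> 2. Draw $X_t=\mu_t+P_t^{-1/2}W_t$ and an independent copy $X_t'$. Take a reading $Y_t$ at $(X_t,\Pi X_t')$, and let $\tilde Y_t$ be $Y_t$ clipped to $[-B,B]$. Abort if $\|W_t\|^2>nL$.
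> 3. Put $\hat g_t=\tilde Y_tP_t^{1/2}W_t$ and $\hat H_t=\tilde Y_tP_t^{1/2}(W_tW_t^\top-I)P_t^{1/2}$.
> 4. Put $P_{t+1}=P_t+\eta\lambda\hat H_t$. Let $\mu_{t+1}$ be the projection of $\mu_t-\eta P_{t+1}^{-1}\hat g_t$ onto $\mathcal Z$ in the norm $\|\cdot\|_{P_{t+1}}$.
>
> Output $\mu=\mu_{T+1}$ and $Q=4P_{T+1}$. Abort unless $P_t\preceq Q$ for all $t$.

Given the run, let $X$ be drawn from the uniform mixture of the laws $\mathcal N(\mu_t,P_t^{-1})$, $t\le T$. Define
$$\Psi(u)=\mathbb E\,\ell(u,\Pi X),\qquad K=\{u\in\mathcal Z:\Psi(u)\le h\}.$$
The law of $X$ is known, while $\Psi$ and $K$ are not. By (2), $\Psi(z^*)\le0$.

**Lemma 3.** *With probability at least $9/10$, Algorithm 1 does not abort and*

1. *$\Psi\ge-h$ on $\mathcal Z$, and $\mathbb E\pi(X)-1\le h$;*
2. *$\|u-z^*\|_Q\le\rho/2$ and $\|u-\mu\|_Q\le\rho$ for all $u\in K$;*
3. *$w(Q^{1/2}K)\le D$.*

### 3.3 Fine stage

Condition on the event of Lemma 3 and change coordinates linearly so that $Q=I$. Then $P_t^{-1}\succeq I$, so we can sample $X$ as $U+W$ with $U$ and $W$ independent. Set
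$$r=\frac DJ,\quad\tau=\frac{\alpha}{2h},\quad m=\Big\lceil\frac{L^8nr^2}{\tau^2\alpha^2}\Big\rceil,\quad\gamma=\frac{r\tau}{\sqrt{nm}},\quad k_*=\lceil L^2J\rceil,\quad\mathcal C_1=\mathcal Z\cap\mathbb B(\mu,\rho).$$

**Gradient estimate.** For $v\in\mathcal Z$, let $S=(1-\tau)v+\tau(U+W)$ and let $S'$ be an independent copy. Take a reading $Y$ at $(S,\Pi S')$ and put
$$\hat g(v)=YW/\tau,\qquad g(v)=\mathbb E\hat g(v),\qquad v^+=\mathbb E\,\Pi S .$$
Computing $v^+$ requires no queries.

**Lemma 4.** *For all $u,v\in\mathcal Z$ we have $\ell(u,v^+)\ge\langle g(v),u-v\rangle-4\alpha$.*

**Potential.** For a nonempty compact convex set $\mathcal C\subset\mathcal C_1$ and $a\in\mathbb R^n$, define
$$\psi_a(u)=\langle a,u-\mu\rangle-\frac{2D}h\Psi(u)-\frac{\|u-\mu\|^2}{2D},\qquad\Phi_{\mathcal C}(a)=\max_{u\in\mathcal C}\psi_a(u),\qquad V(\mathcal C)=\mathbb E\Phi_{\mathcal C}(W).$$
Call $s$ a *center* of $\mathcal C$ if $s=\mathbb E\tilde u$ for a random point $\tilde u\in\mathcal C$, jointly distributed with $W$, such that
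$$\mathbb E\psi_W(\tilde u)\ge V(\mathcal C)-\frac r{2L}.$$
A center is an approximate functional Steiner point. The key property is that a cut at distance $r$ from a center lowers $V$ by an amount linear in $r$. Strong concavity alone would give a decrease of order at most $r^2/D$.

**Lemma 5.** *(a) We have $V(\mathcal C_1)\le5D$. If $\mathcal C$ meets $K$, then $V(\mathcal C)\ge-3D$.*

*(b) Let $s$ be a center of $\mathcal C$. If $\mathcal C'\subset\mathcal C$ is nonempty, compact and convex, and $\operatorname{dist}(s,\mathcal C')\ge r$, then $V(\mathcal C')\le V(\mathcal C)-r/(6L)$.*

**Lemma 6.** *Every known $\mathcal C$ as above has a center $s$ for which $\tilde{\mathcal O}(n^\zeta J^3/h^2)$ queries give a point $\hat s\in\mathcal C$ with $\mathbb P(\|\hat s-s\|>r)\lesssim1/L$.*

> **Algorithm 2 (Steiner cuts).** Put $z_0=\mathbb E\Pi X$. For $k=1,\dots,k_*$, as long as $\mathcal C_k\ne\emptyset$:
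> 1. Apply Lemma 6 to $\mathcal C_k$ to get $\hat s_k$. Put $\mathcal B_k=\mathcal C_1\cap\mathbb B(\hat s_k,2r)$ and $v_1=\hat s_k$.
> 2. For $i=1,\dots,m$, draw two independent copies $\hat g_i,\hat g_i'$ of $\hat g(v_i)$. Let $v_{i+1}$ be the projection of $v_i-\gamma\hat g_i$ onto $\mathcal B_k$.
> 3. Put $z_k=\frac1m\sum_iv_i^+$ and $\hat c_k(u)=\frac1m\sum_i\langle\hat g_i',u-v_i\rangle$.
> 4. Put $\mathcal C_{k+1}=\{u\in\mathcal C_k:\hat c_k(u)\le-\alpha\}$.
>
> Output the points $z_0,z_1,\dots$

For a list of points $z_j\in\mathcal Z$ and a probability vector $p$, write
$$\phi(p)=\min_{u\in\mathcal Z}\sum_jp_j\ell(u,z_j).$$

**Lemma 7.** *Algorithm 2 uses $\tilde{\mathcal O}(n^3J^{-1/2}\alpha^{-2})$ queries. With probability at least $9/10$, its output satisfies $\max_p\phi(p)\ge-12\alpha$.*

**Lemma 8.** *For any list $z_0,\dots,z_k$, one can find $p$ with $\phi(p)\ge\max\phi-4\alpha$, with probability at least $1-\beta$, using $\tilde{\mathcal O}(k(n^\zeta+k)\alpha^{-2})$ queries.*

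### 3.4 Main result

**Theorem 1.** *Let Assumptions 1–3 hold, let $\zeta$ be a minimization exponent, and let $0<\varepsilon\le G$ and $0<\beta<1$. There is a method that makes at most*
$$N=\tilde{\mathcal O}\left(n^{3-\frac{3-\zeta}8}\,\frac{(\sigma+M\Omega)^2}{\varepsilon^2}\right)$$
*queries, all in $\mathcal Z$, with the following guarantee. If $\Delta\le G/\sqrt N$, then its output $\hat z\in\mathcal Z$ satisfies $\varepsilon_{sad}(\hat z)\le\varepsilon$ with probability at least $1-\beta$.*

The gap never exceeds $G$. Applying Theorem 1 with accuracy $\varepsilon/2$, with $\beta=\varepsilon/(2G)$ and with the exponent of Fact 1 gives the following.

**Corollary 1.** *Under Assumptions 1–3, one can achieve $\mathbb E\,\varepsilon_{sad}(\hat z)\le\varepsilon$ with*
$$N=\tilde{\mathcal O}\left(n^{(23+1/\sqrt2)/8}\,\frac{(\sigma+M\Omega)^2}{\varepsilon^2}\right),\qquad\frac{23+1/\sqrt2}8<2.964,$$
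*queries, provided that $\Delta\le G/\sqrt N$.*

To compare the bounds, take $\sigma,M,\Omega$ of order one and ignore logarithms. Corollary 1 improves on $n^3\varepsilon^{-2}$ by a power of $n$ at every accuracy. It improves on the Euclidean bound of [3] for $\varepsilon\le n^{-0.482}$. In that range it also tolerates more deterministic noise: $\varepsilon/n^{1.482}$ in place of $\varepsilon^2/n$.

Since $\zeta\ge5/2$, this reduction cannot give an exponent below $47/16$. We leave open whether $5/2$ is attainable for (1).

## A General facts

We write $\mathrm{negl}$ for a quantity bounded by $e^{-cL}$ times a fixed polynomial in $n$, $L$ and $1/\alpha$. All our parameters and their inverses are bounded by such polynomials. Hence, for large $C_0$, their logarithms are at most a small multiple of $L$, and $\mathrm{negl}$ is below any fixed inverse polynomial.

For a Lipschitz convex function $f$ on $\mathbb R^n$, put
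$$H_f=\mathbb E[\nabla f(W)W^\top]=\mathbb E[f(W)(WW^\top-I)].$$
For smooth $f$ this equals $\mathbb E\nabla^2f(W)$. In general $0\preceq H_f\preceq\operatorname{Lip}(f)I$.

In the next two proofs we may assume that the functions are smooth with bounded Hessians. Indeed, mollification preserves convexity and Lipschitz constants, and the gradients converge almost everywhere.

The first lemma is a variant of the quadratic lower bounds in [2,6,10].

**Lemma 9.** *Let $f$ be convex and $13$-Lipschitz, and let $\|v\|\le\rho$. Then*
$$\langle\mathbb E\nabla f(W),v\rangle+\lambda v^\top H_fv\le f(v)-\mathbb Ef(W)+2\operatorname{tr}H_f+\mathrm{negl}.$$

*Proof.* Let $b(x)=f(v)-f(x)-\langle\nabla f(x),v-x\rangle$. Then $0\le b(x)\le26\|v-x\|$ and $\nabla b(x)=-\nabla^2f(x)(v-x)$. Gaussian integration by parts gives
$$v^\top H_fv=-\mathbb E[\langle v,W\rangle b(W)]+\mathbb E[v^\top\nabla^2f(W)W].$$
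Splitting on the event $|\langle v,W\rangle|\le L\rho$ bounds the first term by $L\rho\,\mathbb Eb(W)+\mathrm{negl}$. Since $\nabla^2f\succeq0$, the second term is at most $\frac12v^\top H_fv+\frac12\mathbb E[\|W\|^2\operatorname{tr}\nabla^2f(W)]$.

For $\omega(x)=(\|x\|^2-nL)_+$, another integration by parts gives
$$\mathbb E[\omega(W)\operatorname{tr}\nabla^2f(W)]=\mathbb E\langle\nabla f(W),\omega(W)W-\nabla\omega(W)\rangle=\mathrm{negl}.$$
Therefore $v^\top H_fv\le2L\rho\,\mathbb Eb(W)+nL\operatorname{tr}H_f+\mathrm{negl}$. Multiply by $\lambda$, and use $\lambda nL\le1$ together with
$$\mathbb Eb(W)=f(v)-\mathbb Ef(W)-\langle\mathbb E\nabla f(W),v\rangle+\operatorname{tr}H_f.\qquad\square$$

The second lemma combines the interpolation behind Hu's inequality [9] with the polynomial argument used in $K$-convexity estimates [13].

**Lemma 10.** *Let $f_1,f_2$ be convex with Lipschitz constants $a_1,a_2$. For every integer $j\ge1$,*
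$$\operatorname{tr}(H_{f_1}H_{f_2})\le4j^2\Big(\mathbb E\langle\nabla f_1(W),\nabla f_2(W)-\mathbb E\nabla f_2(W)\rangle+a_1a_22^{-j}\Big).$$

*Proof.* Let $W^s=sW+\sqrt{1-s^2}\,W'$ with an independent copy $W'$, and put
$$p(s)=\mathbb E\langle\nabla f_1(W),\nabla f_2(W^s)-\mathbb E\nabla f_2(W)\rangle .$$
The Hermite expansion gives $p(s)=\sum_{i\ge1}c_is^i$ on $[0,1]$, with $\sum_i|c_i|\le a_1a_2$ and $c_1=\operatorname{tr}(H_{f_1}H_{f_2})$. Also
$$p'(s)=\mathbb E\operatorname{tr}\big(\nabla^2f_1(W)\nabla^2f_2(W^s)\big)\ge0,$$
so $0\le p(s)\le p(1)$. On $[0,1/2]$, the Taylor polynomial of $p$ of degree $j$ is therefore bounded in absolute value by $p(1)+a_1a_22^{-j}$. By Markov's inequality for polynomials, its derivative at $0$ is at most $4j^2$ times this number. $\square$

## B Proofs for Section 3.1

**Proof of Lemma 1.** The function $(u,s)\mapsto s\ell(u/s,z)+2(s-1)$ is jointly convex on $\{s\ge\pi(u)\}$. It is nondecreasing in $s$, because for $s'>s$
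$$s'\ell(u/s',z)-s\ell(u/s,z)\ge-\tfrac12(s'-s)-s'(1-s/s')=-\tfrac32(s'-s).$$
The extension is its minimum over $s$, so it is convex. The identity
$$\ell(u,z)-\ell(\Pi u,z)=(\pi(u)-1)(2+\ell(\Pi u,z))$$
gives $|\ell(u,z)|\le3\pi(u)$ and (3).

For a unit vector $e$, Jensen's inequality gives $1=\mathbb E\|W\|_{\mathcal Z}\ge\|e\|_{\mathcal Z}\,\mathbb E\langle W,e\rangle_+\ge\|e\|_{\mathcal Z}/3$. So the gauge is $3$-Lipschitz. The convex function $\ell(\cdot,z)$ is at most $3+9\|\cdot\|$, and hence is $9$-Lipschitz.

Finally, $\mathbb E\pi(X)\le1+\sqrt2$ by Jensen's inequality, and Gaussian concentration gives the tail bound. $\square$

In both algorithms, the first argument of every reading $Y_t$ or $Y$ obeys this tail bound. For Algorithm 2 this follows from $\pi(S)\le\pi(U+W)$. By (3) and the Cauchy–Schwarz inequality, conditionally on the past,
$$\mathbb E[Y^2\omega(W)]\lesssim\big(\mathbb E\,\omega(W)^2\big)^{1/2}\quad\text{for every function }\omega\ge0.\tag{4}$$

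**Proof of Lemma 2.** Since $|\ell|\le1/2$, every minimizer lies in the known convex set $\{u\in\mathcal C:q(u)\le\min_{\mathcal C}q+1\}$. On this set, draw $z\sim\nu$ and add $q(u)-\min_{\mathcal C}q$ to a reading at $(u,z)$. The result has the required mean up to an additive constant, and its second moment is at most $9$. Rescale and apply Definition 1. $\square$

## C Proofs for Section 3.2

**Proof of Lemma 3.** The parameters satisfy
$$\eta\sqrt{nLT}\le\rho/L,\qquad\eta\lambda\sqrt{nLT}\le L^{-2},\qquad\eta Th=\rho^2/100,\qquad T\ge nL.\tag{5}$$
Since $0\in\mathcal Z$, every $u\in\mathcal Z$ has $\|u\|\le3\mathbb E\langle W,u\rangle_+\le3w_0\le3\rho/L^3$. By (5), every completed step has $P_{t+1}\succeq P_t/2$, so the updates are well defined.

Let $\mathbb E_t$ denote expectation given the past before step $t$. Put
$$f_t(u)=\mathbb E_t\ell(u,\Pi X_t'),\qquad \bar f_t=\mathbb E_tf_t(X_t),\qquad g_t=\mathbb E_t[Y_tP_t^{1/2}W_t]=\mathbb E_t\nabla f_t(X_t),$$
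$$H_t=\mathbb E_t[Y_tP_t^{1/2}(W_tW_t^\top-I)P_t^{1/2}],\qquad\theta_t=\operatorname{tr}(P_t^{-1}H_t).$$
Thus $H_t$ is the Gaussian average of the Hessian of $f_t$, and $\Psi=\frac1T\sum_tf_t$. By Lemma 1, $0\preceq H_t\preceq13P_t$ and $\|H_t\|\le9\|P_t\|^{1/2}$. Skew symmetry gives $\mathbb E_t\ell(\Pi X_t,\Pi X_t')=0$. So (2) and (3) imply
$$f_t(z^*)\le0\le\mathbb E_t\pi(X_t)-1\le\bar f_t.\tag{6}$$

**Step 1 (concentration).** For $\|v\|\le\rho$, let $a_t(v)$ be the projection onto the unit ball of either $P_t^{1/2}v$ or $P_t^{1/2}(v-\mu_t)/\rho$. Let $q_t$ be either $\langle a_t(v),W_t\rangle$ or $\langle a_t(v),W_t\rangle^2-\|a_t(v)\|^2$. We claim that, with probability $1-\mathrm{negl}$,
$$\Big|\sum_{s\le t}\big(\tilde Y_sq_s-\mathbb E_s[Y_sq_s]\big)\Big|\lesssim\sqrt{nLT}\tag{7}$$
for all four choices, all $v$ and all completed steps $t$.

Fix $v$. Conditionally on the past, $|q_s|\le1+\varsigma^2$ for a standard normal variable $\varsigma$. Use $|Y_s-\tilde Y_s|\le Y_s^2/B$, the inequality $e^x\le1+x+x^2e^{|x|}$, and (4). They give
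$$\mathbb E_s\exp\Big(\pm\frac{\tilde Y_sq_s}{8B}\Big)\le\exp\Big(\pm\frac{\mathbb E_s[Y_sq_s]}{8B}+\frac C{B^2}\Big).$$
By the maximal inequality for supermartingales, with probability $1-2e^{-nL}$ all the sums in (7) are at most $8B(nL+CT/B^2)\lesssim\sqrt{nLT}$.

Over completed steps these sums are $CT^4$-Lipschitz in $v$. A $T^{-4}$-net of $\mathbb B(0,\rho)$ can be chosen with at most $e^{nL/2}$ points, so a union bound proves (7).

By (4), Markov's inequality and Gaussian tails, with probability $1-C/L$ we also have $\sum_tY_t^2\|W_t\|^2\le nLT$ and $\max_t\|W_t\|^2\le nL$. From now on we assume all these events.

**Step 2 (the matrices).** Let $\bar P_t=I+\eta\lambda\sum_{s<t}H_s$, a nondecreasing sequence. Scale any $v\ne0$ so that $\max_{s\le t}\|v\|_{P_s}=1$. Then $\|v\|\le1$, and (7) and (5) give $|v^\top(P_{t+1}-\bar P_{t+1})v|\le1/4$. By induction,
$$\tfrac12\bar P_t\preceq P_t\preceq2\bar P_t .$$
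Also $\|\bar P_{t+1}\|\le1+9\eta\lambda T\sqrt{2T}\le T$. Hence the algorithm never aborts, and
$$P_t\preceq Q\preceq8\bar P_{T+1}.\tag{8}$$
Since $\bar P_{t+1}\preceq2\bar P_t$ and $x\le2\log(1+x)$ on $[0,1]$, we get $\eta\lambda\sum_t\theta_t\le4\log\det\bar P_{T+1}\le nL$. Therefore
$$\eta\sum_t\theta_t\le2\rho^2/L.\tag{9}$$

**Step 3 (distances).** For $u\in\mathcal Z$ let $d_t(u)=\|u-\mu_t\|_{P_t}^2$. The projection step gives
$$d_{t+1}(u)\le d_t(u)+2\eta\langle\hat g_t,u-\mu_t\rangle+\eta\lambda\|u-\mu_t\|_{\hat H_t}^2+2\eta^2Y_t^2\|W_t\|^2 .$$
Suppose that $d_s(u)\le\rho^2$ for all $s\le t$. Summing and using (7) and (5), we obtain
$$d_{t+1}(u)\le\frac{C\rho^2}L+\eta\sum_{s\le t}\big(2\langle g_s,u-\mu_s\rangle+\lambda\|u-\mu_s\|_{H_s}^2\big).$$
Lemma 9, applied to $f_s(\mu_s+P_s^{-1/2}\,\cdot)$, gives
$$\langle g_s,u-\mu_s\rangle+\lambda\|u-\mu_s\|_{H_s}^2\le f_s(u)-\bar f_s+2\theta_s+\mathrm{negl}.$$
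Using this once or twice, together with (9), yields respectively
$$\eta\sum_{s\le t}\langle g_s,\mu_s-u\rangle\le\frac{C\rho^2}L+\eta\sum_{s\le t}(f_s(u)-\bar f_s),\tag{10}$$
$$d_{t+1}(u)\le\frac{C\rho^2}L+2\eta\sum_{s\le t}(f_s(u)-\bar f_s).\tag{11}$$

By (6), (11) and induction, $d_t(z^*)\le C\rho^2/L$ for all $t$. By (8), inequalities (10) and (11) then hold with $t=T$ on the whole set
$$\mathcal E=\{u\in\mathcal Z:\|u-z^*\|_Q\le\rho/2\}.$$
If $u\in\mathcal E$ and $\|u-z^*\|_Q=\rho/2$, then $d_{T+1}(u)\ge\rho^2/25$. So (11), (6) and (5) give $\Psi(u)>h$. Since $K$ is convex and contains $z^*$, it follows that $K\subset\mathcal E$. Together with $\|z^*-\mu\|_Q\le\rho/2$, this proves part 2.

On $\mathcal E$, inequality (11) gives $\Psi\ge\frac1T\sum_t\bar f_t-h$. On $\mathcal Z\setminus\mathcal E$ we have $\Psi>h$. Part 1 now follows from (6), taking $u=z^*$ for its second claim.

**Step 4 (width).** Fix the run and use coordinates in which $Q=I$. Let $W$ be a fresh Gaussian vector. Write $X_t=U_t+W$, where $U_t\sim\mathcal N(\mu_t,P_t^{-1}-I)$ is independent of $W$. Define
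$$F(x)=\frac1T\sum_t\mathbb Ef_t(U_t+x),\qquad R(x)=\max_{u\in K}\langle x,u-z^*\rangle .$$
Both functions are convex, with Lipschitz constants at most $9$ and $\rho$. Moreover, $H_F=\frac1T\sum_tH_t$ and $\operatorname{tr}H_R=\mathbb E\langle W,\nabla R(W)\rangle=w(K)$. By (8),
$$w(K)\le8\operatorname{tr}(P_1H_R)+8\eta\lambda T\operatorname{tr}(H_FH_R).\tag{12}$$
Let $u(W)=z^*+\nabla R(W)\in K$ and $\bar u=\mathbb Eu(W)\in K$.

For the first term, split $W$ into independent Gaussian parts, one of which is $W^{(1)}\sim\mathcal N(0,P_1)$. Then $\mathbb E[W^{(1)}\mid W]=P_1W$, and so
$$\operatorname{tr}(P_1H_R)=\mathbb E\langle W^{(1)},u(W)\rangle\le\mathbb E\max_{u\in\mathcal Z}\langle W^{(1)},u\rangle=w_0 .$$

For the second term, convexity and the identity $\mathbb E\langle\nabla f_t(X_t),X_t-\mu_t\rangle=\theta_t$ give
$$\mathbb E\langle\nabla F(W),u(W)-\bar u\rangle\le\frac1T\sum_t\Big(\mathbb Ef_t(u(W))-\bar f_t+\theta_t+\langle g_t,\mu_t-\bar u\rangle\Big)\le4h .$$
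The last inequality uses $\Psi\le h$ on $K$, (5), (6), (9), and (10) at $\bar u$. Lemma 10 with $j=\lceil L\rceil$ now gives $\operatorname{tr}(H_FH_R)\lesssim L^2h$.

By (12) and (5), $w(K)\lesssim w_0+L\rho$. Hence $w(K)\le D$ for large $C_0$. $\square$

## D Proofs for Section 3.3

We use the following observation twice. For $u\in\mathcal Z$ put $\kappa(u)=\max\{1,\Psi(u)/h\}$. Since $\Psi$ is convex, $\Psi(z^*)\le0$ and $\Psi\ge-h$,
$$z^*+\frac{u-z^*}{\kappa(u)}\in K,\qquad\kappa(u)\le2+\frac{\Psi(u)}h.\tag{13}$$

**Proof of Lemma 4.** Let $f=\mathbb E\ell(\cdot,\Pi S')$. Integration by parts in $W$ gives $g(v)=\mathbb E\nabla f(S)$. As in (6), $\mathbb Ef(S)\ge0$. Using convexity twice,
$$(1-\tau)f(u)+\tau\mathbb Ef(X)\ge\mathbb Ef((1-\tau)u+\tau X)\ge(1-\tau)\langle g(v),u-v\rangle .$$
For every $z\in\mathcal Z$, (3), skew symmetry and Lemma 3 give
$$\mathbb E\ell(X,z)\le-\Psi(z)+3(\mathbb E\pi(X)-1)\le4h .$$
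Hence $\mathbb Ef(X)\le4h$. Since $\tau\le1/2$, we get $f(u)\ge\langle g(v),u-v\rangle-8\tau h$, and $8\tau h=4\alpha$. Finally, $\ell(u,v^+)\ge f(u)$ by concavity. $\square$

**Proof of Lemma 5.** (a) Let $R$ be the function from Step 4 above. It is $\rho$-Lipschitz and $\mathbb ER(W)\le D$. So $R(W)\le2D$ with probability $1-\mathrm{negl}$. On this event, (13) gives for all $u\in\mathcal C_1$
$$\langle W,u-z^*\rangle-\frac{2D}h\Psi(u)\le2D\kappa(u)-\frac{2D}h\Psi(u)\le4D .$$
The left side never exceeds $2\rho\|W\|+2D$, and $\mathbb E\langle W,z^*-\mu\rangle=0$. Thus $V(\mathcal C_1)\le4D+\mathrm{negl}$.

If $u\in\mathcal C\cap K$, then $V(\mathcal C)\ge\mathbb E\psi_W(u)\ge-2D-\rho^2/(2D)\ge-3D$.

(b) Choose a unit vector $e$ such that $\langle e,u\rangle\le\langle e,s\rangle-r$ on $\mathcal C'$. Evaluating $\psi_{W+e/L}$ at the random point that defines $s$ gives
$$\mathbb E\Phi_{\mathcal C}(W+e/L)\ge V(\mathcal C)-\frac r{2L}+\frac{\langle e,s-\mu\rangle}L .$$
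On the other hand, the choice of $e$ gives
$$\mathbb E\Phi_{\mathcal C'}(W+e/L)\le V(\mathcal C')+\frac{\langle e,s-\mu\rangle-r}L .$$
Put $A=\Phi_{\mathcal C}-\Phi_{\mathcal C'}$. Then $0\le A(x)\le2\rho\|x\|+2D/h+D$. Subtract the two inequalities, use $V(\mathcal C)\ge V(\mathcal C')$, and change the Gaussian measure:
$$\frac r{2L}\le\mathbb EA(W+e/L)=\mathbb E\Big[A(W)\exp\Big(\frac{\langle e,W\rangle}L-\frac1{2L^2}\Big)\Big]\le2.8\,\mathbb EA(W)+\mathrm{negl}.$$
The last step splits on the event $\langle e,W\rangle\le L$. Since $\mathbb EA(W)=V(\mathcal C)-V(\mathcal C')$, the claim follows. $\square$

**Proof of Lemma 6.** Let $\chi_j=D4^{-j}$, and let $j_*$ be the first index with $\chi_{j_*}\le r/(2L)$. Then $j_*+1\le L$ and $\chi_{j_*}\ge r/(8L)$.

Given $W$, apply Lemma 2 with accuracy $h\chi_j/(2D)$. It returns $u_j\in\mathcal C$ with $\mathbb E[\Phi_{\mathcal C}(W)-\psi_W(u_j)\mid W]\le\chi_j$. In particular, $s=\mathbb Eu_{j_*}$ is a center.

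The function $\psi_W$ is $1/D$-strongly concave. So the mean squared distance from $u_j$ to its maximizer on $\mathcal C$ is at most $2D\chi_j$. Put $u_{-1}=\mu$. If $u_j$ and $u_{j-1}$ are computed for the same $W$, then
$$\mathbb E\|u_j-u_{j-1}\|^2\le20D\chi_j,\qquad0\le j\le j_* .$$
For each $j$, average $N_j=\lceil L^2D\chi_j/r^2\rceil$ independent copies of this difference, and add all the averages to $\mu$. The result has mean $s$ and mean squared error at most $20r^2/L$. Its projection $\hat s$ onto $\mathcal C$ is no farther from $s\in\mathcal C$. Markov's inequality gives the probability bound.

The number of queries is
$$\sum_{j\le j_*}N_j\,\tilde{\mathcal O}\Big(\frac{n^\zeta D^2}{h^2\chi_j^2}\Big)=\tilde{\mathcal O}\Big(\frac{n^\zeta J^3}{h^2}\Big).\qquad\square$$

**Proof of Lemma 7.** The centers cost $\tilde{\mathcal O}(n^\zeta J^4/h^2)=\tilde{\mathcal O}(n^3/h^2)$ queries in total. The gradient estimates cost $4k_*m=\tilde{\mathcal O}(n^3h^2/(J\alpha^4))$. Since $h^2=\sqrt J\alpha^2$, both are $\tilde{\mathcal O}(n^3J^{-1/2}\alpha^{-2})$.

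**Step 1 (most cuts are deep).** Condition on the past before round $k$. The standard inequality for projected gradient steps gives, for all $u\in\mathcal B_k$,
$$\frac1m\sum_i\langle\hat g_i,v_i-u\rangle\le\frac{2r^2}{\gamma m}+\frac\gamma{2m}\sum_i\|\hat g_i\|^2 .$$
The vectors $b_i=\hat g_i'-\hat g_i$ are martingale differences. Replacing $\hat g_i$ by $\hat g_i'$ changes the left side by at most
$$\Big|\frac1m\sum_i\langle b_i,v_i-\hat s_k\rangle\Big|+2r\Big\|\frac1m\sum_ib_i\Big\| .$$
By (4), $\mathbb E\|\hat g_i\|^2\lesssim n/\tau^2$. So $\max_{\mathcal B_k}(-\hat c_k)$ is bounded by a nonnegative variable with mean $\lesssim r\sqrt n/(\tau\sqrt m)\le\alpha/L^4$.

Call round $k$ *good* if $\hat c_k>-\alpha$ on $\mathcal B_k$ and $\hat s_k$ is within $r$ of the center from Lemma 6. An executed round fails to be good with conditional probability $\lesssim1/L$. So, with probability $1-C/L$, at most $k_*/2$ rounds fail.

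In a good round $\mathcal C_{k+1}$ misses $\mathbb B(\hat s_k,2r)$, so Lemma 5(b) applies whenever $\mathcal C_{k+1}\neq\emptyset$. If the final set met $K$, then all $k_*$ rounds would have been executed, and Lemma 5 would give
$$8D\ge\frac{k_*}2\cdot\frac r{6L}\ge\frac{LD}{12}.$$
This is false for large $C_0$. Hence every point of $K$ is removed by some cut.

**Step 2 (all cuts are accurate on $K$).** Let $c_k(u)=\frac1m\sum_i\langle g(v_i),u-v_i\rangle$, and condition on $v_1,\dots,v_m$. The vectors $\hat g_i'=Y_iW_i/\tau$ are then independent. By (4),
$$\mathbb E|\hat c_k(z^*)-c_k(z^*)|\lesssim\frac D{\tau\sqrt m}.$$
Consider the seminorm $|x|_*=\max_{u\in K}|\langle x,u-z^*\rangle|$. By Lemma 3 and Gaussian concentration, $\mathbb E|W|_*^2\lesssim D^2$. Let $\epsilon_i$ be independent random signs. Symmetrization, the contraction principle [11] and (3) give
$$\mathbb E\Big|\sum_i(Y_iW_i-\mathbb EY_iW_i)\Big|_*\le2\,\mathbb E\Big[\max_i\pi(S_i)\,\Big|\sum_i\epsilon_i(3+|\bar\xi_i|)W_i\Big|_*\Big]\lesssim LD\sqrt m .$$
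The last step uses the Cauchy–Schwarz inequality. Lemma 1 gives $\mathbb E\max_i\pi(S_i)^2\lesssim L$. Given the signs and the noises, the inner sum is Gaussian with covariance $\sum_i(3+|\bar\xi_i|)^2I$.

It follows that
$$\mathbb E\max_K|\hat c_k-c_k|\lesssim\frac{LD}{\tau\sqrt m}\le\frac{\alpha J}{L^3\sqrt n}.$$
Since $J^2\le\sqrt n$, Markov's inequality and a union bound show that, with probability $1-C/L$, we have $|\hat c_k-c_k|\le\alpha$ on $K$ in every round.

**Step 3 (from $K$ to $\mathcal Z$).** On the events of Steps 1 and 2, each $u\in K$ has an index $k$ with $c_k(u)\ge-2\alpha$. By Lemma 4 and concavity, $\ell(u,z_k)\ge-6\alpha$. The minimax theorem therefore gives a convex combination $f=\sum_{k\ge1}p_k\ell(\cdot,z_k)$ with $f\ge-6\alpha$ on $K$.

Since $f$ is convex and $f(z^*)\le0$, (13) gives for all $u\in\mathcal Z$
$$f(u)\ge-6\alpha\kappa(u)\ge-12\alpha-\frac{6\alpha}h\Psi(u).$$
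By concavity, $\ell(u,z_0)\ge\Psi(u)$. Thus $f+\frac{6\alpha}h\ell(\cdot,z_0)\ge-12\alpha$ on $\mathcal Z$. Dividing by $1+6\alpha/h$ completes the proof. $\square$

**Proof of Lemma 8.** We run the center-of-gravity method on the simplex $\Sigma_1$ of weights. At step $i$, let $p^i$ be the centroid of $\Sigma_i$, and do the following.

1. Find an $\alpha$-minimizer $u^i$ of $\sum_jp^i_j\ell(\cdot,z_j)$ on $\mathcal Z$.
2. Find a vector $b^i$ with $|b^i_j-\ell(u^i,z_j)|\le\alpha$ for all $j$.
3. Put $\Sigma_{i+1}=\{p\in\Sigma_i:\langle b^i,p-p^i\rangle>0\}$, and stop if this set is empty.

Values are estimated by medians of means. For the first task, repeat the method of Lemma 2 logarithmically many times and keep the candidate with the best estimated value. In this way all tasks in $\lceil3k\log(1/\alpha)\rceil$ steps succeed with probability $1-\beta$, within the stated budget.

By Grünbaum's inequality [8], each step removes at least a $1/e$ fraction of the volume. So the final set has relative volume below $\alpha^k$. Let $p^*$ maximize $\phi$. Then some point $p'\in(1-\alpha)p^*+\alpha\Sigma_1$ is removed, say at step $i$. Since $\phi$ is concave and $|\phi|\le1/2$,
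$$\phi(p^*)-\alpha\le\phi(p')\le\langle b^i,p'\rangle+\alpha\le\langle b^i,p^i\rangle+\alpha .$$
At every step we also have $\phi(p^i)\ge\langle b^i,p^i\rangle-2\alpha$. It remains to return the $p^i$ with the largest value of $\langle b^i,p^i\rangle$. $\square$

## E Proofs for Section 3.4

**Proof of Theorem 1.** First let $\delta\equiv0$. Run Algorithms 1 and 2 independently $\lceil\log(2/\beta)\rceil$ times, skipping aborted runs, and merge the output lists in the original coordinates. If every run aborts, return any point.

By Lemmas 3 and 7, each run succeeds with probability at least $4/5$. So the merged list has $\max\phi\ge-12\alpha$ with probability at least $1-\beta/2$. Apply Lemma 8 with failure probability $\beta/2$, and return $\hat z=\sum_jp_jz_j$. By (2) and concavity,
$$\varepsilon_{sad}(\hat z)\le-2G\phi(p)\le32G\alpha=\varepsilon .$$
The list has $\tilde{\mathcal O}(J)$ points and $Jn^\zeta=n^3/J^3$. Hence the total number of queries is
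$$\tilde{\mathcal O}\Big(\frac{n^3}{h^2}+\frac{n^3}{\sqrt J\,\alpha^2}+\frac{Jn^\zeta}{\alpha^2}\Big)=\tilde{\mathcal O}\Big(n^{3-\frac{3-\zeta}8}\frac{G^2}{\varepsilon^2}\Big).$$

For general $\delta$, add an independent $\mathcal N(0,G^2)$ variable to every answer of the oracle. Run the method above with variance bound $\sigma^2+G^2$ and failure probability $\beta^2/e$, and let $N$ be its budget.

Given the past, the query and $\xi$, the term $\delta$ shifts a Gaussian variable of variance $G^2$ by at most $\Delta$. So the likelihood ratio of the whole run, relative to the case $\delta\equiv0$, has second moment at most $\exp(N\Delta^2/G^2)\le e$. By the Cauchy–Schwarz inequality, the failure probability is at most $\sqrt{e\cdot\beta^2/e}=\beta$. $\square$
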